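\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Strong$^*$ Functional Detectability under Polyhedral Constraints: Applications to Systems with Nonnegative or Bounded Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system is strong$^*$ functionally detectable if, whatever its unknown input, an output that tends to zero forces a prescribed functional of the state to tend to zero. This paper asks when that implication holds if the state and the unknown input are known to obey linear inequalities. The system is any continuous-time, time-invariant linear system with locally integrable inputs. The constraint is any polyhedron containing the origin, imposed asymptotically. The implication is shown to be equivalent to four algebraic conditions, which are decidable for rational data. No invertibility, controllability, or compactness is assumed. The same conditions apply to input constraints imposed at all times, provided that some reachable equilibrium has its input in the interior of the constraint set. Under further stated assumptions, they reduce to a test at real frequencies for nonnegative inputs and to a test at imaginary frequencies for bounded inputs. An example shows that, in contrast with the unconstrained case, a system can fail through slow accumulation and sudden release although all its admissible exponential trajectories behave well.
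\end{abstract}

\section{Introduction}
In monitoring and fault diagnosis one often concludes, from a measured output $y$ that dies out, that an unmeasured variable $z=Lx$ dies out too. When unknown inputs act on the plant, the validity of this conclusion is called \emph{strong$^*$ functional detectability} (S$^*$FD). Hautus \cite{Hautus} introduced the notion for the full state. He showed that it amounts to stable invariant zeros together with a restrictive rank condition at infinity. The functional case was characterized by Di Loreto and Eberard \cite{DLE} and by Darouach \cite{Darouach}, whose tests use the finite coefficient chains of Kratz \cite{Kratz}. In these works the unknown input is completely free.

Many unknown inputs are not free. A leak or a load has a known sign, and a disturbance often has a known bound. Such information can change the answer. For instance, \cite{Darouach} shows that S$^*$FD can fail by means of the output $\sin(t^2)/(t+1)$. The input producing it is unbounded in both directions, and the classical Tauberian theorems of Landau, Hardy, and Littlewood \cite{Korevaar} exclude such behavior as soon as the input is bounded on one side. Similarly, sliding-mode observers use input bounds to dispense with the rank condition \cite{BFP}.

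Constrained linear systems have mostly been studied for controllability. Eigenvector tests are known for positive controls \cite{Brammer}, for strict convex processes \cite{AFO}, and for mixed constraints under right invertibility \cite{HC}. In discrete time, recent work on linear constraint loops shows that feasible constraints always admit an exponential polynomial trajectory \cite{Loop1}, and determines the complexity of feasibility \cite{Loop2}. The domination of oscillating modes by positive real ones, which is also used below, appears in \cite{Loop3}. These loop results concern the existence of one trajectory, whereas S$^*$FD concerns the pointwise limit of every trajectory. Exponential polynomials do not suffice for that purpose (Example~\ref{ex:tank}). To our knowledge, no necessary and sufficient condition for S$^*$FD under general polyhedral constraints has been given.

This paper gives such a condition for every system and every polyhedron containing the origin, the constraint being imposed asymptotically (Theorem~\ref{thm:main}). We first determine how fast the slack of each inequality can grow. This tells us which rows to delete from the chain test of \cite{Darouach}. We then sort the slacks of bounded size by their behavior on limit trajectories, which yields three further conditions. For rational data, all four can be checked by a finite algorithm. Lemma~\ref{lem:hard} transfers the result to input constraints that hold at all times, under an interior equilibrium assumption. The proofs use linear programming over rational functions \cite{Jeroslow} and the Tauberian method of passing to limits of translates \cite{Korevaar}. The use of positive polynomial relations is inspired by \cite{EMT}.

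Throughout, $D=d/dt$, and differential equations hold in the sense of distributions. Limits of measurable functions are essential limits. Vector inequalities are componentwise, $w^\pm=\max(\pm w,0)$, and a subscript set selects rows. For a subspace $\mathcal T$, $\supp_+\mathcal T$ is the union of the supports of its nonnegative vectors; one such vector attains it. The space $C_b^\infty$ consists of the smooth functions on $\R$ that are bounded together with each derivative. A \emph{bounded distribution} is a finite sum of derivatives, of order zero or more, of bounded functions. We fix a smooth $\theta:\R\to[0,1]$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. For every polynomial $u$, uniformly in $t$,
\begin{equation}\label{eq:sech}
u(D)\sech(\varepsilon t)=\bigl(u(0)+O(\varepsilon)\bigr)\sech(\varepsilon t).
\end{equation}

\section{Preliminaries}
Consider the system
\begin{equation}\label{eq:plant}
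\dot x=Ax+Fd,\qquad y=Cx+Gd,\qquad z=Lx,
\end{equation}
with real matrices and a locally integrable unknown input $d$ on $[0,\infty)$. The prior information is a polyhedron
\[
\mathcal P=\{(x,d):\Gamma\col(x,d)+\gamma\ge0\},\qquad\gamma\ge0 .
\]

\begin{definition}\label{def:main}
System \eqref{eq:plant} is S$^*$FD \emph{relative to} $\mathcal P$ if, along every trajectory,
\[
y(t)\to0,\ \ \dist\bigl((x(t),d(t)),\mathcal P\bigr)\to0
\ \Longrightarrow\ z(t)\to0 .
\]
\end{definition}

The constraint is thus treated in the same way as the output. For input constraints, the following lemma gives a condition under which this makes no difference.

\begin{lemma}\label{lem:hard}
Let $\mathcal P=\{(x,d):d\in\mathcal U\}$. Suppose that $A\bar x+F\bar d=0$ for some interior point $\bar d$ of $\mathcal U$ and some $\bar x$ in the reachable subspace of $(A,F)$. Then Definition~\ref{def:main} is unchanged if only inputs with values in $\mathcal U$ are considered.
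\end{lemma}

The assumption holds if $0$ is interior to $\mathcal U$. It also holds if $\mathcal U$ has nonempty interior and $A$ is nonsingular.

\begin{proof}
Write $\mathcal U=\{d:\Gamma d+\gamma\ge0\}$, where $\Gamma$ has no zero row. Take a trajectory satisfying the hypothesis of Definition~\ref{def:main}. For large $t$, its constraint violation is at most $e(t)$, where $e$ is positive, bounded, and nonincreasing on $\R$, and $e(t)\to0$. The function $\rho=\sech(\varepsilon\,\cdot)*e$ tends to zero with its derivatives and exceeds a positive multiple of $e$.

On the reachable subspace, $[\,sI-A\ \ {-F}\,]$ has full row rank for every $s$. Hence there are polynomial vectors $X,U$ with $(sI-A)X=FU$ and $(X,U)(0)=(\bar x,\bar d)$. If $\gamma_i=0$, then $\Gamma_i\bar d>0$, so $\Gamma_iU(D)\rho\ge\frac12\Gamma_i\bar d\,\rho$ for small $\varepsilon$, by \eqref{eq:sech}. For large $M$, the trajectory
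\[
\tfrac12(x,d)+M\bigl(X(D)\rho,\,U(D)\rho\bigr)
\]
therefore has its input in $\mathcal U$ after some time. Its outputs are $y/2+o(1)$ and $z/2+o(1)$. A time shift completes the proof.
\end{proof}

We now put the problem in homogeneous form. Append a state $\xi$ with $\dot\xi=0$, and collect the \emph{slacks}
\[
w=\col\bigl(y,\,-y,\,\Gamma\col(x,d)+\gamma\xi,\,\xi\bigr).
\]
If $\gamma=0$, we omit $\xi$. Keeping the same letters, write the enlarged system as
\begin{equation}\label{eq:sys}
\dot x=Ax+Fd,\qquad w=Hx+Kd,\qquad z=Lx,
\end{equation}
with $x\in\R^n$, $n\ge1$, and $w\in\R^m$. Let $W(s)$ and $Z(s)$ be the transfer matrices from $d$ to $w$ and $z$.

A trajectory of \eqref{eq:sys} is \emph{admissible} if $w^-(t)\to0$. Definition~\ref{def:main} holds if and only if $z\to0$ along every admissible trajectory. In one direction, take $\xi=1$. In the other, divide the trajectory by $1+\xi$, and use $\gamma\ge0$ and Hoffman's bound on the distance to a polyhedron \cite{Hoffman}.

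A \emph{mode} with exponent $\lambda$ is a complex trajectory $(x,d)=e^{\lambda t}p(t)$ with $p$ polynomial. The \emph{length} of $e^{\lambda t}p(t)$ is $\deg p+1$, and the zero function has length $0$. A \emph{burst} is a smooth real trajectory on $\R$ with compact support. We use four standard facts.

\emph{(P1) Elimination} \cite{Forney,PW}. For an index set $I$, let $[\,M_I\ R_I\,]$ be a minimal polynomial basis of the left kernel of the pencil $\bigl[\begin{smallmatrix}sI_n-A&-F\\H_I&K_I\end{smallmatrix}\bigr]$. Every trajectory satisfies $R_I(D)w_I=0$. The left minimal indices sum to at most $n$, so all minors of $R_I$ have degree at most $n$. Conversely, let $v=e^{\lambda t}p(t)$ have length at most $k$ and satisfy $R_I(D)v=0$. By the Smith form of the pencil, $v$ is the output $w_I$ of a mode of length at most $k+n$, which is real if $\lambda$ and $p$ are. The same holds for any other output.

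\emph{(P2) Rational subspaces} \cite{Forney}. A subspace $\mathcal W$ of $\R(s)^k$ has a polynomial basis matrix with a polynomial left inverse. For $\lambda\in\{0,\infty\}$, let $\mathcal W(\lambda)$ be the space of values at $\lambda$ of the members of $\mathcal W$ that have no pole there. It has the same dimension as $\mathcal W$, and $\mathcal W(\lambda)^\perp=\mathcal W^\perp(\lambda)$.

\emph{(P3) Relations} \cite{PW}. If a polynomial row $h$ annihilates the transfer matrix of an output, then $h(D)$ annihilates that output whenever $x(0)$ is reachable. If $h(D)w=0$ on $(0,\infty)$ and $w$ is extended by zero, then $h(D)w$ is a finite combination of derivatives of the Dirac mass at $0$.

\emph{(P4) Linear programming} \cite{Jeroslow,Tucker}. The sign of a rational function as $s\downarrow\sigma$, $s\uparrow\sigma$, or $s\to+\infty$ makes $\R(s)$ an ordered field. The theory of polyhedra and linear programming holds over this field. Optimal solutions and dual certificates remain valid for real $s$ in the corresponding one-sided neighborhood. Over any ordered field, $\supp_+\mathcal T$ and $\supp_+\mathcal T^\perp$ partition the indices (Tucker's theorem).

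Two analytic lemmas complete the preliminaries.

\begin{lemma}\label{lem:approx}
Let $v$ be a polynomial vector in the rational column space of the transfer matrix of some output, and let $\psi\in C_c^\infty(\R)$. Then $v(D)\psi$ is a uniform limit of outputs of bursts.
\end{lemma}
\begin{proof}
Clearing denominators gives a scalar polynomial $\pi\ne0$ such that $v(D)\pi(D)\chi$ is the output of a burst for every $\chi\in C_c^\infty$. It suffices to show that $\pi(D)C_c^\infty$ is dense in $C_c^\infty$ for uniform convergence of every derivative. Differential operators are continuous in this topology, so we may treat one complex factor $D-\lambda$ at a time and take real parts at the end.

The equation $(D-\lambda)\chi=\psi$ has a solution in $C_b^\infty$: integrate from $-\infty$ if $\re\lambda\le0$, and from $+\infty$ otherwise. For small $\varepsilon$,
\[
(D-\lambda)\bigl(\theta(\varepsilon t)\chi\bigr)=\psi+\varepsilon\theta'(\varepsilon t)\chi ,
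\]
and the last term tends to zero with all its derivatives.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $h_j$ be finitely many polynomials that are positive on some interval $(-\delta,0)$. Let $f_j\ge0$ and $e^{\beta t}g_j$ be integrable on $(0,\infty)$, with $\beta>0$. If $\sum_jh_j(D)(f_j-g_j)=0$, then every $e^{\beta't}f_j$ is integrable for some $\beta'>0$.
\end{lemma}
\begin{proof}
After mollification, the $f_j$ are smooth with integrable derivatives, and $\sum_jh_j(D)f_j=O(e^{-\beta t})$. Put $\mathcal If(t)=\int_t^\infty f$. We show that each $\mathcal If_j$ decays exponentially. Write $h_j=(-s)^{k_j}u_j(s)$ with $u_j(0)>0$, and use induction on $\max_jk_j$.

Suppose first that all $k_j=0$. Let $\chi\ge0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Multiply the relation by $\chi(t-\tau)$ and integrate by parts. For $T=\sum_j\mathcal If_j$ and a constant $M$, we obtain
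\[
T(\tau+1)\le M\bigl(T(\tau)-T(\tau+1)\bigr)+O(e^{-\beta\tau}).
\]
Thus $T$ decays exponentially.

Otherwise, applying $\mathcal I$ to the relation gives
\[
\sum_{k_j=0}u_j(D)\mathcal If_j+\sum_{k_j\ge1}(-D)^{k_j-1}u_j(D)f_j=O(e^{-\beta t}).
\]
All terms other than $\sum_{k_j=0}u_j(0)\mathcal If_j$ are integrable. By positivity, each $\mathcal If_j$ with $k_j=0$ is therefore integrable. The induction hypothesis applies with these functions in place of the corresponding $f_j$. Since they are monotone, the exponential decay of their tails implies their own.
\end{proof}

\section{Growth of Admissible Trajectories}
This section shows that real modes determine how fast each slack can grow on average.

\begin{definition}\label{def:kappa}
A \emph{profile} is a finite sum of real modes, with real exponents $\ge0$ and lengths at most $2n$, such that $w(t)\ge0$ for large $t$. For $\sigma\ge0$, let $\kappa_i(\sigma)$ be the supremum of the integers $k\ge1$ such that some profile satisfies
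\[
w_i(t)\ge t^{k-1}e^{\sigma t}\quad\text{for large }t,
\]
and let $\kappa_i(\sigma)=0$ if there is none. A mode with $\re\lambda=\sigma\ge0$ is \emph{dominated} if each $w_i$ has length at most $\kappa_i(\sigma)$.
\end{definition}

Profiles form a convex cone, so lower bounds on several slacks can be met by a single profile. Moreover, $\kappa_i(\sigma)=\infty$ exactly when $w_i$ contains an exponent larger than $\sigma$ in some profile. Otherwise $\kappa_i(\sigma)\le2n$.

The next lemma is a continuous-time relative of the existence theorem of \cite{Loop1}. It bounds each slack along every admissible trajectory.

\begin{lemma}\label{lem:growth}
Along every admissible trajectory, for all $\sigma\ge0$ and $i$ with $\kappa_i(\sigma)<\infty$,
\begin{equation}\label{eq:growth}
\int_0^\infty e^{-(\sigma+\delta)t}|w_i|\,dt=o\bigl(\delta^{-\kappa_i(\sigma)-1}\bigr),\qquad\delta\downarrow0 .
\end{equation}
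\end{lemma}
\begin{proof}
Let $\alpha_j=\inf\{s>0:e^{-st}w_j\in L^1\}\in[0,\infty]$, and denote Laplace transforms by hats.

\emph{Step 1.} Fix $\sigma\ge0$ and put $I=\{j:\kappa_j(\sigma)<\infty\}$. Assume that $\alpha_j\le\sigma$ for all $j\in I$. We prove \eqref{eq:growth}, and also that $e^{-\sigma t}w_i\in L^1$ if $\sigma>0$ and $\kappa_i(\sigma)=0$.

By (P3), $\pi=R_I\hat w_I$ is a polynomial vector. Order $\R(s)$ by $s\downarrow\sigma$. For real $\tau\ge0$, consider the polyhedron
\[
\Pi_\tau=\{v\in\R(s)^I:\ R_Iv=\pi,\ v\ge-\tau\}.
\]
It has no recession direction. Indeed, let $v\ge0$ be a nonzero vector of $\ker R_I$. For real $s$ slightly above $\sigma$, (P1) lifts $e^{st}v(s)$ to a mode. Adding a profile that dominates the slacks outside $I$ gives a profile with an exponent larger than $\sigma$ in $w_I$, which is impossible.

Hence $\Pi_\tau$ is the convex hull of its vertices. By Cramer's rule and (P1), each $v\in\Pi_\tau$ has a pole of order at most $n$ at $\sigma$. The residue of $e^{st}v(s)$ at $\sigma$ is annihilated by $R_I(D)$. Each of its nonzero components has a positive leading coefficient, because $v\ge-\tau$. Lifting it and dominating the other slacks again produces a profile. Consequently,
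\begin{equation}\label{eq:pole}
v_i=O\bigl((s-\sigma)^{-\kappa_i(\sigma)}\bigr),\qquad v\in\Pi_\tau,\ i\in I .
\end{equation}

If $\sigma>0$, then $\hat w_I(s)\ge-\tau$ for some fixed $\tau$ and all $s>\sigma$. Maximizing $v_i$ over $\Pi_\tau$ and using (P4), we see that $\hat w_i$ obeys the upper bound in \eqref{eq:pole}. Both assertions follow from $|w_i|=w_i+2w_i^-$.

If $\sigma=0$, the transform of $w^-$ is $o(1/s)$. Suppose that $\hat w_i(s)\ge\varepsilon s^{-\kappa_i(0)-1}$ along a sequence $s\downarrow0$. Minimize $\tau\ge0$ over $\R(s)$ subject to
\[
R_Iv=\pi,\qquad v\ge-\tau,\qquad v_i\ge\varepsilon s^{-\kappa_i(0)-1}.
\]
The optimal value is a rational function that is $o(1/s)$ along the sequence, so it is bounded near $0$. The optimal $v$ then contradicts \eqref{eq:pole}. This proves \eqref{eq:growth}.

\emph{Step 2.} We show that the assumption of Step 1 always holds. Suppose not. Among the indices $i$ with $\kappa_i(\sigma)<\infty$ for some $0\le\sigma<\alpha_i$, choose one for which $\alpha=\alpha_i$ is largest.

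Suppose that $\alpha<\infty$. By maximality, Step 1 applies at $\alpha$. Thus $e^{-\alpha t}w_j\in L^1$ for every $j$ in $I'=\{j:\kappa_j(\alpha)=0\}$, and $i\in I'$. Order $\R(s)$ by $s\uparrow\alpha$. A vector $v\ge0$ of $\ker R_{I'}$ with $v_i>0$ would give a mode with an exponent in $(\sigma,\alpha)$. Its slacks outside $I'$ are dominated by a profile that exceeds $e^{\alpha t}$ there. This contradicts $\kappa_i(\sigma)<\infty$.

Tucker's theorem therefore gives a polynomial row $h\ge0$ with $h_i>0$ and $h(D)w_{I'}=0$. Apply Lemma~\ref{lem:decay} to the nonzero polynomials $h_j(s+\alpha)$ and the functions $e^{-\alpha t}w_j^\pm$. It yields $\alpha_i<\alpha$, a contradiction.

Suppose that $\alpha=\infty$. The same argument, with all indices and $s\to+\infty$, gives $h(D)w=0$ and $h_i\ne0$, where the nonzero $h_j$ have positive leading coefficients. Choose $\beta>0$ such that $h_i(\beta)>0$ and all Taylor coefficients of the $h_j$ at $\beta$ are nonnegative. Let $k>\max_j\deg h_j$ and $\psi_T=e^{-\beta t}\bigl((T-t)^+\bigr)^k$. For $t\ge0$ and $T\ge1$,
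\[
0\le h_j(\beta)\psi_T\le h_j(-D)\psi_T=O(T^ke^{-\beta t}).
\]
By (P3), $\sum_j\int_0^\infty w_j\,h_j(-D)\psi_T\,dt=O(T^k)$, and the negative parts $w_j^-$ also contribute $O(T^k)$. Hence $\int_0^{T/2}e^{-\beta t}w_i^+\,dt$ is bounded. Thus $\alpha_i\le\beta$, again a contradiction.
\end{proof}

The following lemma transfers this bound to complex exponents.

\begin{lemma}\label{lem:match}
Consider a trajectory satisfying \eqref{eq:growth}. Let $\re\lambda\ge0$, and let the complex linear function $f=cx$ vanish on all dominated modes with exponent $\lambda$. Suppose that $f=\psi+f_0$ along the trajectory, where $\psi$ is an exponential polynomial and $f_0$ is a bounded distribution, with $f_0=0$ if $\re\lambda=0$. Then $\lambda$ is not an exponent of $\psi$.
\end{lemma}
\begin{proof}
Put $k_i=\kappa_i(\re\lambda)$. Form the polynomial matrix with rows $[\,sI-A\ \ {-F}\,]$ and $(s-\lambda)^{k_i}[\,H_i\ K_i\,]$ for $k_i<\infty$. Its solutions with exponent $\lambda$ are the dominated modes.

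In the coordinates of its Smith form, the hypothesis says that each entry of $[\,c\ \ 0\,]$ vanishes at $\lambda$ to at least the order of the corresponding diagonal entry. The entries corresponding to zero columns vanish identically. Hence there are polynomials $p,p_i$, with $p(\lambda)\ne0$, such that every trajectory satisfies
\[
p(D)f=\sum_{k_i<\infty}p_i(D)(D-\lambda)^{k_i}w_i .
\]
Cut the signals off smoothly near $t=0$ and take Laplace transforms. The identity persists up to an entire function, and it extends analytically to $\re s>\re\lambda$. At $s=\lambda+\delta$, the right side is $o(1/\delta)$ by \eqref{eq:growth}. The contribution of $f_0$ is holomorphic at $\lambda$. Thus the rational function $\hat\psi$ has no pole at $\lambda$.
\end{proof}

\section{Strong$^*$ Functional Detectability Relative to a Polyhedron}
\subsection{Classification of the slacks}
We construct four index sets $J$, $B$, $V$, and $S$. Let $\mathcal W_I$ be the column space of $W_I$ over $\R(s)$.

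First, put $J_0=\{i:\kappa_i(0)\le1\}$ and $b_i=\kappa_i(0)$ for $i\in J_0$. We write $b$ for this vector and for its restrictions. Let $J$ be the limit of the decreasing sequence
\begin{equation}\label{eq:J}
J_{l+1}=J_l\setminus\supp_+\mathcal W_{J_l}(0).
\end{equation}
The removed slacks are those that can be made large on long intervals at the price of an arbitrarily small constraint violation. Let $N=\col(N_J,N_z)$ be a polynomial basis matrix of the column space of $\col(W_J,Z)$, with polynomial left inverse $N^\dagger$. We call a vector function $\varphi\in C_b^\infty$ \emph{feasible} if $N_J(D)\varphi+b\ge0$ on $\R$.

Second, let $B$ be the union of the supports of the vectors $N_J(0)a+b$ over all feasible constants $a$. Put $\bar B=J\setminus B$. Since $a=0$ is feasible, $b_{\bar B}=0$.

Third, for $I\subseteq\bar B$, let $\mathcal T_I$ be the space of derivatives $(N_{\bar B}a)'(0)$, where $a(s)$ ranges over the polynomial vectors satisfying
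\[
N_I(s)a(s)\equiv0,\qquad N_{\bar B}(0)a(0)=0 .
\]
Let $V$ be the limit of the increasing sequence
\begin{equation}\label{eq:V}
V_0=\emptyset,\qquad V_{l+1}=\bar B\setminus\supp_+\mathcal T_{V_l}.
\end{equation}

Finally, the slacks that can carry impulses are given by
\begin{equation}\label{eq:S}
S=\supp_+\mathcal W^V(\infty),\quad
\mathcal W^V=\{v\in\mathcal W_J:v_V=0\}.
\end{equation}
Note that $S\cap V=\emptyset$. Let $\widetilde N$ be $N_J$ with the rows in $S$ divided by $s$.

The next lemma shows that $V$ consists exactly of the slacks that vanish for every feasible function.

\begin{lemma}\label{lem:feasible}
The following properties hold:
\begin{enumerate}
\item There is a feasible constant $a^0$ such that $N_J(0)a^0+b$ is positive on $B$.
\item There are a feasible $\varphi^*$ and $c_0>0$ such that $N_i(D)\varphi^*+b_i\ge c_0e^{-|t|/2}$ for all $i\in J\setminus V$.
\item If $\varphi$ is feasible, then $N_{\bar B}(D)\varphi\in L^1(\R)$ and $N_V(D)\varphi=0$.
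\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1)} Average finitely many feasible constants.

\emph{2)} By \eqref{eq:V}, there is a polynomial vector $a$ with $N_Va=0$ and $N_{\bar B}a=s\,u(s)$, where $u_i(0)>0$ for $i\in\bar B\setminus V$. Let $g$ be a primitive of $\sech(\varepsilon t)$. By \eqref{eq:sech}, $\varphi^*=a^0+\varepsilon'a(D)g$ has the required property if first $\varepsilon$ and then $\varepsilon'>0$ are small.

\emph{3)} Write $w=N_{\bar B}(D)\varphi\ge0$. The image of $N_{\bar B}(0)$ contains no nonzero nonnegative vector, since otherwise a small perturbation of $a^0$ would enlarge $B$. By Tucker's theorem, some positive row annihilates $N_{\bar B}(0)$. Its product with $w$ is the derivative of a bounded function. Hence $w\in L^1(\R)$, and $w\to0$ at $\pm\infty$ because $\dot w$ is bounded.

Assume inductively that $w_{V_l}=0$. Let $Y$ be a polynomial basis matrix of $\ker N_{V_l}$, with polynomial left inverse $Y^\dagger$, and put $M=N_{\bar B}Y$. Then
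\[
\mathcal T_{V_l}=\{M'(0)a_0+M(0)a_1:\ M(0)a_0=0\}.
\]
Some row $c\ge0$ with support $V_{l+1}$ annihilates this space. Thus $cM(0)=0$ and $cM'(0)=-c_1M(0)$ for some row $c_1$. In other words, $(c+sc_1)M=s^2r(s)$ with $r$ polynomial.

The row $(c+sc_1)N_{\bar B}-s^2rY^\dagger$ annihilates $Y$, so it is a rational combination of the rows of $N_{V_l}$. Applied to $\varphi$, it therefore gives an exponential polynomial. This function is bounded on $\R$ and has mean zero, so it is the second derivative of a trigonometric polynomial. Consequently,
\[
cw+c_1\dot w=\ddot f\quad\text{for some }f\in C_b^\infty .
\]
It follows that $\dot f$ has limits at $\pm\infty$, and both vanish since $f$ is bounded. Hence $\int_\R cw=0$, which gives $w_{V_{l+1}}=0$.
\end{proof}

\subsection{Necessary and sufficient conditions}
We can now state the main result.

\begin{thm}\label{thm:main}
For any system \eqref{eq:plant} and any polyhedron $\mathcal P$ containing the origin, the following statements are equivalent:
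\begin{enumerate}
\item The system is S$^*$FD relative to $\mathcal P$.
\item Every dominated mode has $z=0$, and for every $\eta>0$ there is $\varepsilon>0$ such that, for all $\varphi\in C_b^\infty$,
\begin{equation}\label{eq:T}
N_J(D)\varphi+b\ge-\varepsilon\ \Longrightarrow\ \|N_z(D)\varphi\|_\infty\le\eta .
\end{equation}
\item The following four conditions hold.
\begin{enumerate}
\item[(a)] Every dominated mode has $z=0$.
\item[(b)] For every $\lambda$ with $\re\lambda=0$,
\[
\rank\begin{bmatrix}N_{\bar B}(\lambda)\\N_z(\lambda)\end{bmatrix}=\rank N_{\bar B}(\lambda).
\]
\item[(c)] Over $\R(s)$,
\[
\rank\begin{bmatrix}N_V\\N_z\end{bmatrix}=\rank N_V .
\]
\item[(d)] If $a$ is a rational vector such that $\widetilde Na$ is proper and $(N_Va)(\infty)\ge0$, then $N_za$ is strictly proper.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
\emph{(1) $\Rightarrow$ (2).}
Given a dominated mode, choose a profile whose slacks eventually exceed the moduli of its slacks. The profile is admissible, and it remains so when the real or imaginary part of the mode is added. Hence $z\to0$ along the mode. Since $\re\lambda\ge0$, this means $z=0$.

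We next prove the following by induction on $l$: for every $\eta>0$ there is $\varepsilon>0$ such that each burst with $w_{J_l}+b\ge-\varepsilon$ has $\|z\|_\infty\le\eta$.

Suppose that this fails for $l=0$. Then there are bursts with $\|z\|_\infty>\eta$ and $w_{J_0}+b\ge-1/k$, for $k=1,2,\dots$. Choose a profile with $w_i\to\infty$ for $i\notin J_0$ and with $w_{J_0}\ge b$ eventually. Add translates of the bursts, with disjoint supports tending to infinity, placed so late that the profile dominates their slacks outside $J_0$. The profile and the sum are both admissible, but the difference of their functionals does not tend to zero. This contradicts (1).

Now let $\varepsilon$ correspond to $\eta$ at level $l$, and take a burst with $w_{J_{l+1}}+b\ge-\varepsilon/2$. Choose a polynomial $v\in\mathcal W_{J_l}$ such that $v(0)\ge0$ has support $J_l\setminus J_{l+1}$. For fixed $M$,
\[
v(D)\bigl[M\theta(\delta t)\bigr]=Mv(0)\theta(\delta t)+O(\delta).
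\]
Take $M$ large and then $\delta$ small. Lemma~\ref{lem:approx} gives a second burst whose slacks in $J_l$ are at least $-\varepsilon/2$. On the support of the first burst, its slacks in $J_l\setminus J_{l+1}$ exceed the moduli of those of the first. Both the second burst and the sum satisfy the hypothesis at level $l$. Hence the first has $\|z\|_\infty\le2\eta$, which completes the induction.

Finally, for $\varphi\in C_b^\infty$,
\[
N(D)\bigl[\theta(\delta t)\varphi\bigr]=\theta(\delta t)N(D)\varphi+O(\delta).
\]
Since $b\ge0$, the factor $\theta(\delta t)$ preserves the lower bound in \eqref{eq:T}. Apply Lemma~\ref{lem:approx} to each column of $N$ and let $\delta\to0$. This gives \eqref{eq:T}, with $\varepsilon$ halved.

\medskip
\noindent\emph{(2) $\Rightarrow$ (3).}
By \eqref{eq:T}, every feasible $\varphi$ satisfies $N_z(D)\varphi=0$.

If $\re\lambda=0$ and $N_{\bar B}(\lambda)a=0$, then $a^0+\re(\varepsilon e^{\lambda t}a)$ is feasible for all small complex $\varepsilon$. Hence $N_z(\lambda)a=0$, which proves (b).

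If $a$ is polynomial and $N_Va=0$, then $\varphi^*+\varepsilon a(D)\theta$ is feasible for small $\varepsilon$. Hence $N_za=0$, which proves (c).

Let $a$ be as in (d). By \eqref{eq:S}, there is a rational $a^*$ such that $v^*=N_Ja^*$ is proper, $v^*_V=0$, and $v^*(\infty)\ge0$ has support $S$. Multiplying by a scalar rational function equal to $1$ at infinity, we may assume that $a$ and $a^*$ have no finite pole except $-1$. Strictly proper parts then act by causal convolution. For $0<\ell\le1$, put
\[
\theta_\ell(t)=\ell^{-1}\theta(t/\ell),\qquad\psi_\ell(t)=\theta(2t/\ell).
\]
Uniformly in $\ell$, we have $v^*(D)\theta_\ell=v^*(\infty)\theta_\ell+O(e^{-|t|/2})$. Hence, for a small fixed $\varepsilon_1>0$, the function $\varphi_\ell=\varphi^*+\varepsilon_1a^*(D)\theta_\ell$ is feasible, and for $i\in J\setminus V$,
\begin{equation}\label{eq:margin}
N_i(D)\varphi_\ell+b_i\ge\varepsilon_1v_i^*(\infty)\theta_\ell+\tfrac12c_0e^{-|t|/2}.
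\end{equation}
The polynomial part of $N_Ja$ is $sv^1+v^0$, where $v^1$ is supported in $S$ and $v^0_V\ge0$. Therefore
\[
(N_Ja)(D)\psi_\ell=v^1\dot\psi_\ell+v^0\psi_\ell+O(\ell),
\qquad\dot\psi_\ell=O(\theta_\ell).
\]
By \eqref{eq:margin}, for a small fixed $\varepsilon_2>0$, the function $\varphi_\ell+\varepsilon_2a(D)\psi_\ell$ violates feasibility by only $O(\ell)$. Since $N_z(D)\varphi_\ell=0$, \eqref{eq:T} shows that $(N_za)(D)\psi_\ell\to0$ uniformly as $\ell\to0$. A nonzero polynomial part of degree $k\ge0$ in $N_za$ would make this norm of order $\ell^{-k}$. Thus (d) holds.

\medskip
\noindent\emph{(3) $\Rightarrow$ (1).}
Consider an admissible trajectory. We proceed in five steps.

\emph{Step 1: Reduction to a reachable trajectory.}
Let $Q$ be a full-row-rank matrix whose kernel is the reachable subspace. Write $QA=A_uQ$, and let $E_\lambda$ be the spectral projectors of $A_u$.

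Fix an eigenvalue with $\re\lambda\ge0$. Suppose that a row $c$ annihilates the values of $Qx$ on the dominated modes with exponent $\lambda$. Lemmas~\ref{lem:growth} and~\ref{lem:match} then give $cE_\lambda Qx=0$ along our trajectory. Thus $E_\lambda Qx(0)$ is the initial value of $Qx$ on some dominated mode. For $\re\lambda<0$, it is the initial value of $Qx$ on a decaying mode with $d=0$.

Subtract the real part of the sum of these modes. By (a), this changes $z$ only by a decaying term. The subtracted modes satisfy \eqref{eq:growth}. Their slacks in $J_0$ are bounded, and tend to zero where $b_i=0$. After scaling, we may therefore assume that $x(0)$ is reachable, that \eqref{eq:growth} holds, and that
\begin{equation}\label{eq:lower}
w_J+b\ge-o(1).
\end{equation}

\emph{Step 2: Bounded local mass.}
Since $\supp_+\mathcal W_J(0)=\emptyset$, (P2) and (P4) give a polynomial row $u$ with $uW_J=0$ and $u(0)>0$. By (P3), $u(D)w_J=0$. Test this equation against $\sech(\varepsilon(t-\tau))$, which is legitimate by \eqref{eq:growth} at $\sigma=0$. The boundary terms and the contribution of $w_J^-$ are bounded uniformly in $\tau$. For small $\varepsilon$, \eqref{eq:sech} yields
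\begin{equation}\label{eq:mass}
\sup_{\tau\ge0}\int_\tau^{\tau+1}|w_J|\,dt<\infty .
\end{equation}

\emph{Step 3: Convergence in distributions.}
Put $\varphi=N^\dagger(D)\col(w_J,z)$. Applying (P3) to $I-NN^\dagger$ gives $\col(w_J,z)=N(D)\varphi$. By (b), $N_J(\lambda)$ is injective for $\re\lambda=0$. Its Smith form gives a polynomial matrix $X$ with $XN_J=pI$, where $p$ is a nonconstant polynomial without roots on the imaginary axis. Let $e_p$ be the fundamental solution of $p(D)$ that decays exponentially at both ends. Then, on $(0,\infty)$,
\[
\varphi=X(D)(e_p*w_J)+\psi,\qquad p(D)\psi=0 .
\]
By \eqref{eq:mass}, both $w_J$ and the first term are bounded distributions. Hence $N_J(D)\psi$ has no growing term. By (a) and Lemma~\ref{lem:match}, neither has $N_z(D)\psi$. Thus $\psi=N^\dagger(D)N(D)\psi$ decays exponentially.

Let $t_\nu\to\infty$. It suffices to show that $z(t_\nu)\to0$ along a subsequence. By \eqref{eq:mass} and \eqref{eq:lower}, we may assume that $w_J(t_\nu+\cdot)$ converges vaguely to a measure $\mu$ of bounded local mass, with $\mu+b\,dt\ge0$. Then $\varphi(t_\nu+\cdot)$ converges in distributions to $\varphi_\infty=X(D)(e_p*\mu)$, and $\mu=N_J(D)\varphi_\infty$.

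Every mollification $\tilde\varphi$ of $\varphi_\infty$ is feasible. By Lemma~\ref{lem:feasible}, $N_V(D)\tilde\varphi=0$. By (c), $N_z(D)\tilde\varphi$ is therefore a bounded exponential polynomial $\sum_{\re\lambda=0}z_\lambda e^{\lambda t}$. Let $a$ be a limit point of $T^{-1}\int_0^Te^{-\lambda t}\tilde\varphi\,dt$ as $T\to\infty$. Integration by parts gives $N_z(\lambda)a=z_\lambda$. It also gives $N_{\bar B}(\lambda)a=0$, because $N_{\bar B}(D)\tilde\varphi$ is integrable. By (b), $z_\lambda=0$. We conclude that
\begin{equation}\label{eq:weak}
\mu_V=0,\qquad z(t_\nu+\cdot)\to0\ \text{ in distributions}.
\end{equation}

\emph{Step 4: Location of the impulses.}
Let a row $c$ annihilate $\mathcal W^V(\infty)$. The annihilator of $\mathcal W^V$ is the sum of $\mathcal W_J^\perp$ and the rows supported in $V$. By (P2), after clearing denominators, there are an integer $k\ge1$ and a polynomial row $h$ with $hN_J=0$ and
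\[
h_j=c_js^k+O(s^{k-1}),\qquad j\in J\setminus V .
\]
Integrate $h(D)\mu=0$ exactly $k$ times and use $\mu_V=0$. This shows that $c\mu$ is a locally bounded function, so $c\mu(\{0\})=0$. Hence $\mu(\{0\})\in\mathcal W^V(\infty)$. Since this vector is nonnegative,
\begin{equation}\label{eq:atom}
\mu_j(\{0\})=0,\qquad j\in J\setminus S .
\end{equation}

\emph{Step 5: Pointwise convergence.}
The matrix $\widetilde N$ has full column rank. By (P2), there is a nonsingular rational matrix $\Lambda$ such that $\widetilde N\Lambda$ is proper with an injective value at infinity. In particular, $\widetilde N\Lambda$ has a proper left inverse. Applying (d) to the columns of $\Lambda/s$ shows that $N_z\Lambda$ is proper. Moreover, for constant vectors $a$,
\begin{equation}\label{eq:cone}
(N_V\Lambda)(\infty)\,a\ge0\ \Longrightarrow\ (N_z\Lambda)(\infty)\,a=0 .
\end{equation}

Let $\zeta$ be a row of $N_z$ or of $-N_z$, and let $\tilde z$ be the corresponding component of $\pm z$. By Farkas' lemma, there is a constant row $c\ge0$ such that $(\zeta-cN_V)\Lambda$ is strictly proper. Using the proper left inverse, we obtain
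\[
\zeta-cN_V=\sum_{j\in J}r_j(s)N_j,
\]
where every $r_j$ is strictly proper and $r_j=O(s^{-2})$ for $j\in S$. Let $\rho_j$ be the impulse response of $r_j$, so that $\rho_j(0)=0$ for $j\in S$.

On $(-1,1)$, the function $(\tilde z-cw_V)(t_\nu+\cdot)$ agrees almost everywhere with the continuous function
\[
g_\nu(t)=\sum_{j\in J}\int_{-1}^t\rho_j(t-\tau)w_j(t_\nu+\tau)\,d\tau+f_\nu(t).
\]
Here $f_\nu$ solves the homogeneous differential equation defined by a common denominator of the $r_j$. The integrals are uniformly bounded by \eqref{eq:mass}, and $g_\nu\to0$ in distributions by \eqref{eq:weak}. Hence the $f_\nu$ are bounded in their finite-dimensional space. For a constant $M$ and $|t|\le\delta<1$, it follows that
\[
|g_\nu(t)-g_\nu(0)|\le M\delta+M\!\!\sum_{j\in J\setminus S}\int_{-\delta}^{\delta}|w_j(t_\nu+\tau)|\,d\tau .
\]
By \eqref{eq:lower}, the upper limit in $\nu$ of the $j$th integral is at most $\mu_j([-\delta,\delta])+4\delta$. By \eqref{eq:atom}, this tends to zero with $\delta$. Testing $g_\nu$ against smooth probability densities supported in $(-\delta,\delta)$ now gives $g_\nu(0)\to0$.

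Since $b_V=0$ and $c\ge0$, we have $\tilde z(t_\nu+t)\ge g_\nu(t)-o(1)$ almost everywhere, and hence at $t=0$ by continuity. Thus $\liminf\tilde z(t_\nu)\ge0$. This holds for every component and both signs, so $z(t_\nu)\to0$.
\end{proof}

\begin{remark}\label{rem:chain}
Condition (a) is a finite rank condition. Suppose that a dominated mode has $z\ne0$. Applying a power of $D-\lambda$, we may assume that $z$ has length one. The slacks with finite $\kappa_i$ have length at most $2n$. By (P1), these slacks and $z$ are produced by a mode of length at most $3n$. Hence (a) says that, for $\re\lambda\ge0$, the equations
\begin{equation}\label{eq:chain}
\begin{aligned}
&x_{j+1}=(A-\lambda I)x_j+Fd_j,\qquad x_{3n}=0,\\
&H_ix_j+K_id_j=0\quad\text{whenever } j\ge\kappa_i(\re\lambda),
\end{aligned}
\end{equation}
for $0\le j<3n$, imply $Lx_j=0$ for all $j$. This is the chain test of \cite[Theorem~2]{Darouach}, with length $3n$ and with the first $\kappa_i(\re\lambda)$ equations of the $i$th slack deleted.
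\end{remark}

For rational data, the following procedure decides Definition~\ref{def:main}. No polynomial running time is claimed.

\medskip\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item Compute the functions $\kappa_i$. In a profile, one may discard every exponent that does not carry the leading term of some slack. This leaves at most $m$ modes of length at most $2n$. Eventual signs are lexicographic conditions on their coefficients. Thus $\kappa_i(\sigma)\ge k$ is a first-order formula over $\R$, and quantifier elimination \cite{Tarski} applies. Only $k\le2n+1$ is needed.
\item Compute $J$, $N$, $B$, $V$, and $S$ by linear algebra over $\mathbb Q(s)$ and linear programming. Each of the recursions \eqref{eq:J} and \eqref{eq:V} stops within $m$ steps.
\item Test (a), in the form \eqref{eq:chain}, and (b) by quantifier elimination. Test (c) by a rank computation. If one of them fails, the system is not S$^*$FD relative to $\mathcal P$.
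\item Otherwise, compute $\Lambda$ as in Step 5 of the proof. The system is S$^*$FD relative to $\mathcal P$ if and only if $N_z\Lambda$ is proper and \eqref{eq:cone} holds.
\end{enumerate}

The next three examples exhibit effects that do not occur without constraints.

\begin{example}
Let
\[
A_0=\begin{bmatrix}1&0&0\\0&\beta&-1\\0&1&\beta\end{bmatrix},\quad
F=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad A=A_0-FF^\top,
\]
with $y=d-x_1-x_2$, $z=x_2$, and the constraint $d\ge0$. Then $\dot x=A_0x+Fy$. The profiles are the nonnegative multiples of $x=(e^t,0,0)^\top$, $d=e^t$. For the slack $d$, the value $\kappa(\sigma)$ is therefore $\infty$, $1$, or $0$ according as $\sigma<1$, $\sigma=1$, or $\sigma>1$. The oscillating zero-output modes are dominated exactly when $0\le\beta\le1$.

The sets $J$ and $V$ both consist of the slacks $\pm y$, and $N=\col(p,-p,s-\beta)$ with $p=(s-\beta)^2+1$. Conditions (b)--(d) hold for $\beta\ne0$. Thus the system is S$^*$FD relative to $d\ge0$ if and only if
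\[
\beta<0\quad\text{or}\quad\beta>1 .
\]
Moving the unstable complex zeros further to the right restores the property.
\end{example}

\begin{example}\label{ex:tank}
Consider a tank with unknown inflow $d_1$ and measured outflow $d_2$:
\[
\dot x_1=d_1-d_2,\quad\dot x_2=-x_2+d_1,\quad y=d_2,\quad z=x_2 .
\]
The constraints are $d_1\ge0$ and $|x_1|\le1$. Every admissible exponential polynomial trajectory has $z\to0$, since the nondecaying part of $d_1$ is then a nonnegative trigonometric polynomial of mean zero. Every trajectory that obeys the constraints exactly with $y\equiv0$ also has $z\to0$, since $d_1$ is then integrable.

Here $\bar B$ consists of $\pm y$ and $d_1$, while $V$ consists only of $\pm y$. Condition (c) fails. Indeed, one may drain the tank more and more slowly and refill it each time within one time unit. Then $y\to0$, but $z$ does not tend to zero, although the inputs may be smooth with bounded derivatives.

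If the first equation is replaced by $\ddot x_1=d_1-d_2$, then \eqref{eq:V} gives $V=\bar B$, and all four conditions hold.
\end{example}

\begin{example}
Let $\ddot y=d_1-d_2$, $z=\dot y$, and $\dot x_3=-x_3+d_1+d_2$, with constraints $d\ge0$ and $x_3\le1$. Both $\bar B$ and $V$ consist of $\pm y$, and (a)--(c) hold. The set $S$ consists of $d_1$ and $d_2$. The rational input $(s,0)$ gives $y=1/s$ and $z=1$, so (d) fails. If the averaged bound $x_3\le1$ is replaced by the pointwise bound $d_1+d_2\le1$, then $S=\emptyset$ and all four conditions hold.
\end{example}

\subsection*{Particular cases}
In the following cases we use the fact that, by (P1), each function $e^{\lambda t}N(\lambda)a$ is the output $\col(w_J,z)$ of a mode.

Without constraints, $w=\col(y,-y)$ and all $\kappa_i$ vanish. The sets $J$ and $V$ contain every slack, and $B=S=\emptyset$. Condition (a) is then the test for strong functional detectability in \cite{Darouach}, and it implies (b) and (c). Condition (d) says that $Z$ is a proper left multiple of the transfer matrix of $y$. This is the known characterization \cite{Hautus,DLE,Darouach}.

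\begin{corollary}[Nonnegative inputs]\label{cor:pos}
Suppose that no nonzero $d_0\ge0$ lies in $\ker F\cap\ker G$. Then $d\ge0$ and $y\to0$ imply $x\to0$ if and only if $(C,A)$ is detectable and, for every real $\lambda\ge0$,
\begin{equation}\label{eq:real}
(\lambda I-A)x_0=Fd_0,\quad Cx_0+Gd_0=0,\quad d_0\ge0
\end{equation}
implies $d_0=0$.
\end{corollary}
\begin{proof}
Necessity follows from the trajectories with $d=0$ and from the trajectories $e^{\lambda t}(x_0,d_0)$.

For sufficiency, take $w=\col(y,-y,d)$ and $L=I$. The leading coefficient of a nonzero profile would be a nonzero solution of \eqref{eq:real}, which the hypotheses exclude. Hence all $\kappa_i$ vanish and $b=0$. Dominated modes have $d=0$ and $y=0$, so they vanish. This proves (a).

Suppose that $Wa$ has no pole at $0$ and $(Wa)(0)\ge0$. Then $(sI-A)^{-1}Fa$ has no pole at $0$, since its leading Laurent coefficient would otherwise lie in $\ker A\cap\ker C$. Now \eqref{eq:real} at $\lambda=0$ gives $(Wa)(0)=0$. Thus $J$ contains every slack. Both $\operatorname{Im}N_J(0)$ and $\mathcal T_\emptyset$ lie in $\mathcal W_J(0)$, so $B=\emptyset$, $V=J$, and $S=\emptyset$.

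Condition (b) follows from (a). Conditions (c) and (d) hold because $d$ is part of $w$ and $Z$ is strictly proper.
\end{proof}

This test has the form of Brammer's condition \cite{Brammer}. It involves neither the complex zeros nor Hautus' rank condition, and it allows more unknown inputs than outputs.

\begin{corollary}[Bounded inputs]\label{cor:bounded}
Let $(C,A)$ be detectable, and let $\mathcal U$ be a bounded polyhedron with $0$ in its interior. Then $d(t)\in\mathcal U$ and $y\to0$ imply $z\to0$ if and only if, for $\re\lambda=0$,
\begin{equation}\label{eq:imag}
\rank\begin{bmatrix}\lambda I-A&-F\\C&G\\L&0\end{bmatrix}
=\rank\begin{bmatrix}\lambda I-A&-F\\C&G\end{bmatrix}.
\end{equation}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:hard} applies with $\bar d=0$. Write $\mathcal U=\{d:\Gamma d+\gamma\ge0\}$ with $\gamma>0$. Boundedness means that $\Gamma d\ge0$ only for $d=0$. Profiles have bounded inputs. Thus $\kappa_i(0)=1$ for the slacks other than $\pm y$, and all remaining values of the $\kappa_i$ are zero.

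A dominated mode therefore has $y=0$, with $d=0$ if $\re\lambda>0$ and $(D-\lambda)d=0$ if $\re\lambda=0$. By detectability, it vanishes in the first case and has length at most one in the second. Hence (a) is equivalent to \eqref{eq:imag}.

The set $J$ contains every slack, $V=\bar B$ consists of $\pm y$, and $S=\emptyset$. Thus (a) implies (b), which implies (c). Condition (d) holds because $\Gamma$ is injective and $Z$ is strictly proper.
\end{proof}

\begin{remark}
Definition~\ref{def:main} compares a trajectory with the equilibrium. To compare two trajectories with inputs in $\mathcal U$, one uses the polyhedron $\mathcal U-\mathcal U$. For the nonnegative orthant, this is the whole input space. Thus sign information helps to certify convergence, but it does not enlarge the class of systems that have a linear asymptotic observer. The equivalence between S$^*$FD and the existence of such an observer does not carry over to constrained inputs.
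\end{remark}

\section{Numerical Example}
We take the two-mass drive of \cite{Darouach} with zero voltage command and without the absolute load angle:
\[
\begin{aligned}
L_a\dot i_a&=-R_ai_a-K_e\omega_m+v_a,& \tau_a\dot v_a&=-v_a,\\
J_m\dot\omega_m&=K_ti_a-b_m\omega_m-k_s\delta,& \dot\delta&=\omega_m-\omega_L,\\
J_L\dot\omega_L&=k_s\delta-b_L\omega_L-d .
\end{aligned}
\]
The states are the armature current and voltage, the motor and load speeds, and the shaft twist. The unknown input is the load torque. All parameters are positive, with $R_a/L_a=10$ and $1/\tau_a=4$. Of the three sensors used in \cite{Darouach}, we retain only $y=\omega_m$.

If $y\equiv0$, then $i_a$ and $v_a$ evolve autonomously, $\delta=K_ti_a/k_s$, and $\omega_L=-\dot\delta$. Hence the system is left invertible and detectable, and its invariant zeros are $-10$ and $-4$.

Nevertheless, $z=\omega_L$ is not S$^*$FD for a free load torque. A suitable input produces $\omega_m=t^{-2}\sin t^2$ for $t\ge1$, and the equations then give
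\[
\omega_L=-\frac{4J_m}{k_s}\sin t^2+o(1).
\]

If the load torque is nonnegative, Corollary~\ref{cor:pos} applies, and $\omega_m\to0$ forces all five states to zero. No bound on the torque or on its derivatives is needed. By Corollary~\ref{cor:bounded}, the same conclusion holds for a bounded torque of arbitrary sign.

\section{Conclusion}
Necessary and sufficient algebraic conditions have been obtained for S$^*$FD relative to any polyhedron containing the origin, with the constraint imposed asymptotically. They are decidable for rational data. Under an interior equilibrium assumption, they also cover input constraints imposed at all times. The four conditions account for dominated modes, persistent oscillations, recurrent transients, and short pulses. Two questions remain open here: the computational complexity of the test, and the analogous characterization of strong functional detectability, in which the output vanishes identically and the constraints hold exactly.

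\begin{thebibliography}{99}
\bibitem{Hautus} M. L. J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol.~50, pp.~353--368, 1983.
\bibitem{DLE} M. Di Loreto and D. Eberard, ``On the existence of strong functional observer,'' arXiv:2502.03917, 2025.
\bibitem{Darouach} M. Darouach, ``Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs,'' arXiv:2611.27296, 2026.
\bibitem{Kratz} W. Kratz, ``Characterization of strong observability and construction of an optimal observer,'' \emph{Linear Algebra Appl.}, vol.~221, pp.~31--40, 1995.
\bibitem{Korevaar} J. Korevaar, \emph{Tauberian Theory: A Century of Developments}. Springer, 2004.
\bibitem{BFP} F. J. Bejarano, L. Fridman, and A. Poznyak, ``Unknown input and state estimation for unobservable systems,'' \emph{SIAM J. Control Optim.}, vol.~48, pp.~1155--1178, 2009.
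\bibitem{Brammer} R. F. Brammer, ``Controllability in linear autonomous systems with positive controllers,'' \emph{SIAM J. Control}, vol.~10, pp.~339--353, 1972.
\bibitem{AFO} J.-P. Aubin, H. Frankowska, and C. Olech, ``Controllability of convex processes,'' \emph{SIAM J. Control Optim.}, vol.~24, pp.~1192--1211, 1986.
\bibitem{HC} W. P. M. H. Heemels and M. K. Camlibel, ``Controllability of linear systems with input and state constraints,'' in \emph{Proc. 46th IEEE Conf. Decision and Control}, 2007.
\bibitem{Loop1} ``Termination is decidable for linear constraint loops over the reals,'' arXiv:2612.11770, 2026.
\bibitem{Loop2} ``On the termination of linear constraint loops,'' arXiv:2612.20477, 2026.
\bibitem{Loop3} ``The arithmetic of nontermination in linear constraint loops,'' arXiv:2612.23692, 2026.
\bibitem{Jeroslow} R. G. Jeroslow, ``Asymptotic linear programming,'' \emph{Oper. Res.}, vol.~21, pp.~1128--1141, 1973.
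\bibitem{EMT} M. Einsiedler, R. Mouat, and S. Tuncel, ``When does a submodule of $(\R[x_1,\dots,x_k])^n$ contain a positive element?'' \emph{Monatsh. Math.}, vol.~140, pp.~267--283, 2003.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.
\bibitem{Forney} G. D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, pp.~493--520, 1975.
\bibitem{PW} J. W. Polderman and J. C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.
\bibitem{Tucker} A. W. Tucker, ``Dual systems of homogeneous linear relations,'' in \emph{Linear Inequalities and Related Systems}. Princeton Univ. Press, 1956, pp.~3--18.
\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. Univ. of California Press, 1951.
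\end{thebibliography}

\end{document}
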